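# Tied pairs and weak continuity of predictions for Markov survival processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempsey and McCullagh showed that weak continuity of the predictive distributions singles out the harmonic family among exchangeable Markov survival processes. We give a short, self-contained proof. It rests on one ratio, which compares the joint failure of two particles with their failure in succession. Continuity makes this ratio independent of the number of survivors, and consistency identifies it as the increment of the reciprocal hazard. The reciprocal hazards are therefore in arithmetic progression, which is what defines the harmonic process.

## 1 Introduction

### 1.1 Background

This paper gives an elementary proof of the main theorem of Dempsey and McCullagh (2014a, Theorem 2.8; 2017). The theorem states that the Markov survival processes with weakly continuous predictive distributions are the harmonic processes, whose characteristic index is

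$$\zeta_n=\nu\sum_{r=0}^{n-1}\frac1{\rho+r}=\nu\{\psi(n+\rho)-\psi(\rho)\},\qquad \nu,\rho>0,$$

together with their iid exponential limit. Markov survival processes correspond to homogeneous priors that are neutral to the right (Doksum, 1974). Predictive formulae for such priors, including the harmonic case, go back to Ferguson and Phadia (1979) and Hjort (1990). Walker and Muliere (1999) characterize neutrality itself by a different condition on predictions.

The original argument passes through ordered partitions, splitting rules, holding times and the joint density. It then expresses continuity as a doubly indexed nonlinear system in forward differences of every order,

$$\frac{(\Delta^d\zeta)(r+1)}{(\Delta^d\zeta)(r)}=\frac{(\Delta\zeta)(r+d)}{(\Delta\zeta)(r)},\qquad r\ge0,\ d\ge1.$$

Uniqueness of the solution, given two initial values, is stated there without the calculation. Dempsey and McCullagh (2014b) refer to their Appendix A.1 for details. I have not been able to consult that appendix or the 2017 journal text, so the comparisons made here are with the first paper and the body of the second.

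The present proof works directly with transition rates and needs none of that apparatus. Let $h_r$ be the rate at which a given particle fails alone, leaving $r$ survivors, and let $\lambda(r,2)$ be the corresponding rate for a given pair. Consistency gives

$$\frac{\lambda(r,2)}{h_rh_{r+1}}=\frac1{h_{r+1}}-\frac1{h_r}. \tag{1.1}$$

Continuity says that one extra survivor multiplies the numerator and the denominator on the left by the same factor. Hence $1/h_r$ is linear in $r$. The converse follows by telescoping, with the iid case included in the same calculation.

Several ingredients are borrowed, although all are proved below. The predictive formula (2.2), the idea of comparing a tie with a near tie, and the telescoping of the harmonic hazard atoms are in Dempsey and McCullagh (2014a,b). The recursion (2.1) is familiar from coalescents and regenerative compositions (Pitman, 1999; Gnedin and Pitman, 2005), and adding one particle at a time is the usual Chinese restaurant device. The simplification offered here is the direct route from the rates and the replacement of the nonlinear system by the invariance of (1.1).

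### 1.2 Risk sets and predictions

Let $T_1,T_2,\ldots$ be an exchangeable sequence of positive, finite survival times, and write $T[n]=(T_1,\ldots,T_n)$. The risk set at time $s$ is $R_n(s)=\{i\le n:T_i>s\}$. The sequence is a *Markov survival process* if there are rates $\lambda(r,d)\ge0$, for $r\ge0$ and $d\ge1$, such that every $R_n$ is a continuous-time Markov chain which jumps from a set of size $r+d$ to each of its subsets of size $r$ at rate $\lambda(r,d)$.

The *characteristic index* $\zeta_n$ is the total jump rate from a set of size $n$, with $\zeta_0=0$. The splitting rule of Dempsey and McCullagh is thus $q(r,d)=\lambda(r,d)/\zeta_{r+d}$. Put $h_r=\lambda(r,1)$, so that $h_0=\zeta_1>0$.

The predictive distributions are *weakly continuous* if, for each $n\ge1$, the conditional law of $T_{n+1}$ given $T[n]=\mathbf t$ has a version $K_n(\mathbf t,\cdot)$ that is weakly continuous in $\mathbf t\in[0,\infty)^n$. The original definition asks for convergence of the distribution function at every $x>0$ other than $t_1,\ldots,t_n$, which implies weak continuity in this sense. Necessity is proved below from the weaker condition, and sufficiency is proved for the stronger one, so the theorem holds under either definition.

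## 2 Exchangeable Markov survival processes

### 2.1 Consistency of the rates

When a group of particles fails, an additional particle either survives or fails with them. This gives the only relation among the rates that is needed.

**Proposition 2.1.** *For $r\ge0$ and $d\ge1$,*

$$\lambda(r,d)=\lambda(r+1,d)+\lambda(r,d+1),\qquad \zeta_{r+1}-\zeta_r=h_r. \tag{2.1}$$

*In particular, $\lambda(r,d)$ is non-increasing in $r$, and $\lambda(r,2)=h_r-h_{r+1}$.*

*Proof.* For $r,d\ge0$, let $P_s(r,d)$ be the probability that, at time $s$, $r$ specified particles are alive and $d$ other specified particles have failed. Inspection of one more particle gives

$$P_s(r,d)=P_s(r+1,d)+P_s(r,d+1).$$

Differentiate at $s=0$. The derivative of $P_s(r,d)$ is $\lambda(r,d)$ if $d\ge1$, and $-\zeta_r$ if $d=0$. ∎

### 2.2 Adding one particle

For a configuration $\mathbf t=(t_1,\ldots,t_n)$, let $R^\sharp(s)=\#\{i:t_i>s\}$. Denote the distinct failure times by $s_1<\cdots<s_k$, their multiplicities by $d_j$, and the numbers of survivors by $r_j=R^\sharp(s_j)$. Set

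$$H(x;\mathbf t)=\int_0^x h_{R^\sharp(s)}\,ds .$$

Since $0\le h_r\le h_0$, moving one failure time by $\epsilon$ changes $H$ by at most $h_0|\epsilon|$. Thus $H$ is continuous in $\mathbf t$.

**Proposition 2.2.** *For almost every $\mathbf t$ under the law of $T[n]$,*

$$\operatorname{pr}(T_{n+1}>x\mid T[n]=\mathbf t)=e^{-H(x;\mathbf t)}\prod_{j:\,s_j\le x}\frac{\lambda(r_j+1,d_j)}{\lambda(r_j,d_j)}. \tag{2.2}$$

*Proof.* Run the chain $R_n$, which almost surely makes only jumps of positive rate. Using independent randomness, add a particle that obeys two rules while it is alive.

1. When $m$ of the original particles are at risk, it fails alone at rate $h_m$.
2. When $d$ of them fail, leaving $r$, it survives with probability $\lambda(r+1,d)/\lambda(r,d)$, and otherwise fails with them.

The rules involve only the current state and the current jump, so the enlarged risk set is a Markov chain. Rule 1 gives a jump of rate $\lambda(m,1)$. By (2.1), rule 2 divides a jump of rate $\lambda(r,d)$ into one of rate $\lambda(r+1,d)$ that spares the new particle and one of rate $\lambda(r,d+1)$ that removes it. Once the new particle has failed, the rates are those of $R_n$.

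These are exactly the rates of $R_{n+1}$, so the construction has the correct joint law. Given the path of $R_n$, the probability of surviving both rules through time $x$ is (2.2). ∎

### 2.3 Weak continuity

With $\nu/\rho$ held fixed, the harmonic family has two limit points. As $\rho\to\infty$, the survival times become iid exponential. As $\rho\to0$, they all become equal to a single exponential variable. This second, degenerate, limit is not listed in the original statement, and for it (2.2) is undefined at untied configurations. It is included here so that no non-degeneracy assumption is needed.

**Theorem 2.3** (Dempsey and McCullagh). *The Markov survival processes with weakly continuous predictive distributions are precisely the harmonic processes and their two limit points.*

*Proof.* If $h_1=0$, then $T_1=T_2$ almost surely, so all survival times coincide by exchangeability. This is the degenerate limit, and the point mass at $t_1$ is a continuous predictive distribution. Assume from now on that $h_1>0$.

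By (2.1), the index determines the $h_r$, and these determine all the rates. The process is therefore harmonic or iid exponential if and only if every $h_r$ is positive and

$$\frac1{h_{r+1}}-\frac1{h_r}=\theta\qquad(r\ge0) \tag{2.3}$$

for a constant $\theta\ge0$. Indeed, $\theta>0$ means that $h_r=\nu/(\rho+r)$, with $\nu=1/\theta$ and $\rho=1/(\theta h_0)$. The value $\theta=0$ means that $\zeta_n=nh_0$, which is the index of the iid model.

*Necessity.* Suppose that the predictions are weakly continuous, and put $\theta=\lambda(0,2)/(h_0h_1)$. We show by induction that

$$h_{r+1}>0\quad\text{and}\quad\lambda(r,2)=\theta h_rh_{r+1}. \tag{2.4}$$

Since $\lambda(r,2)=h_r-h_{r+1}$, this gives (2.3). If $\theta=0$, monotonicity gives $\lambda(r,2)=0$ for all $r$, so $h_r=h_0$ and (2.4) holds. Let $\theta>0$. The case $r=0$ holds by definition, so assume (2.4) for some $r\ge0$.

Take $n=r+2$ and $\mathbf t^*=(1,1,2,3,\ldots,r+1)$, a tied pair followed by $r$ single failures. Fix $x\in(1,2)$ that is not an atom of $K_n(\mathbf t^*,\cdot)$, and consider the two patterns

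$$t_1=t_2<t_3<\cdots<t_n,\qquad\quad t_1<t_2<t_3<\cdots<t_n .$$

They use only the rates $\lambda(r,2)$ and $h_0\ge\cdots\ge h_{r+1}$, all of which are positive. Holding times are exponential, so each pattern has positive probability within every neighbourhood of $\mathbf t^*$. We may therefore approach $\mathbf t^*$ within either pattern through points at which $K_n(\mathbf t,(x,\infty))$ is given by (2.2).

By weak continuity the two limits agree. Cancellation of their common factor $e^{-H(x;\mathbf t^*)}$ leaves

$$\frac{\lambda(r+1,2)}{\lambda(r,2)}=\frac{h_{r+2}}{h_{r+1}}\cdot\frac{h_{r+1}}{h_r}. \tag{2.5}$$

With (2.4), this gives $\lambda(r+1,2)=\theta h_{r+1}h_{r+2}$. The left side equals $h_{r+1}-h_{r+2}$, so $h_{r+2}=0$ would force $h_{r+1}=0$. Hence $h_{r+2}>0$, and the induction is complete.

*Sufficiency.* Under (2.3),

$$h_r\cdots h_{r+d-1}-h_{r+1}\cdots h_{r+d}=\Bigl(\frac1{h_{r+d}}-\frac1{h_r}\Bigr)h_r\cdots h_{r+d}=d\,\theta\,h_r\cdots h_{r+d}.$$

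Induction on $d$ in (2.1) therefore gives, with $0^0=1$,

$$\lambda(r,d)=(d-1)!\,\theta^{d-1}\,h_r\cdots h_{r+d-1}.$$

Thus $\lambda(r+1,d)/\lambda(r,d)=h_{r+d}/h_r$ for every jump of positive rate. Since $r_j+d_j=r_{j-1}$, with $r_0=n$, the product in (2.2) telescopes:

$$\operatorname{pr}(T_{n+1}>x\mid T[n]=\mathbf t)=e^{-H(x;\mathbf t)}\,\frac{h_n}{h_{R^\sharp(x)}}. \tag{2.6}$$

For every $\mathbf t\in[0,\infty)^n$, the right side is at most one, is right-continuous in $x\ge0$, and decreases to zero. It therefore defines a version $K_n$ at all configurations. If $x$ is not one of the $t_i$, then $R^\sharp(x)$ is unchanged by small perturbations of $\mathbf t$, and $H$ is continuous. So (2.6) is continuous at $\mathbf t$ for every such $x$, as required. ∎

## 3 Effect of rounding on a pair of failures

The ratio (1.1) also measures the discontinuity of other processes. Suppose that all rates are positive, and put $\theta_r=1/h_{r+1}-1/h_r$. The left side of (2.5) divided by the right side is then $\theta_{r+1}/\theta_r$.

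Now let two nearby single failures, which leave $r$ survivors, be rounded to a tie. In the limit as their separation vanishes, rounding multiplies the predicted survival probability at every later time by $\theta_{r+1}/\theta_r$.

For example, the index $\zeta_n=n/(n+1)$ has $1/h_r=(r+1)(r+2)$ and $\theta_r=2(r+2)$, so the factor is $(r+3)/(r+2)$. Recording the last two failures as tied raises the predicted probability of survival beyond them by 50%.

## 4 Conclusion

The characterization of the harmonic process comes down to the constancy of one ratio. The proof uses only finite Markov chains, and it accounts for vanishing rates and for the choice of version of the conditional distribution. It also shows that the hypothesis can be weakened: continuity at the single configuration $(1,1,2,\ldots,n-1)$, for each $n\ge2$, already forces the process to be harmonic or one of its limits.
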